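# Reducing a unique high-order CP decomposition by merging consecutive modes: the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zniyed, Boyer, de Almeida and Favier retrieve a high-order Canonical Polyadic Decomposition (CPD) with full column rank factors from third-order CPDs of its Tensor Train (TT) cores. We determine how far the order can be lowered by merging consecutive modes when the rank hypothesis is dropped. Let a real or complex tensor of order $Q\ge3$ and rank $R$ have a unique CPD, and let $d_1,d_Q$ be the nullities of its first and last factors. We prove that consecutive modes can always be merged so as to obtain a tensor of order at most $d_1+d_Q+3$ with the same rank and the same unique CPD. This order is optimal for all $d_1,d_Q\ge0$ and $R\ge\max(d_1,d_Q)+2$: we construct tensors of exactly this order in which no two consecutive modes can be merged without losing this property. When $d_1=0$, the bound remains optimal even if the modes may be permuted. Further examples, with arbitrarily large Kruskal ranks, show that the obstruction does not require collinear columns. All results concern exact decompositions.

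**Keywords:** Canonical polyadic decomposition, tensor trains, uniqueness, reshaping, matroid union.

## 1. Introduction

The CPD writes a tensor as a shortest sum of rank-one terms. Its value for estimation comes from uniqueness, which allows the terms to be interpreted. Since the best understood algorithms are designed for third-order tensors, it is common to lower the order of a tensor before decomposing it. This is legitimate only if the reduced tensor still determines the original terms.

The JIRAFE method of Zniyed, Boyer, de Almeida and Favier [1] lowers the order with the TT-SVD algorithm [2]. Their Theorem 4 shows that if all factors have full column rank $R$, then every inner TT-core has a third-order CPD containing one of the original factors. One core is decomposed first, and the result is propagated along the train. They point out that rank-deficient factors change the structure of the cores, and they leave ranks exceeding the dimensions for future work.

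Up to changes of basis, a TT-core is the tensor obtained by merging all modes on its left and all modes on its right. The question is therefore how many modes can be merged without losing uniqueness.

Several sufficient conditions for a reduction to order three are known. Sidiropoulos and Bro [3] obtain one by extending Kruskal's condition [4], and Zhou, Cichocki and Xie [5] build an algorithm on it. Phan, Tichavský and Cichocki [6] study the accuracy of such reshapings. Chiantini, Ottaviani and Vannieuwenhoven [7] justify them for generic decompositions in a range of ranks. Zniyed, Miron, Boyer and Brie [8] give uniqueness conditions for TT-cores whose factors have linear dependencies. None of these works determines the order needed for an arbitrary unique CPD.

The closest structural result is the splitting theorem of Lovitz and Petrov [9]. It bounds the number of modes involved in a single irreducible relation between rank-one tensors, and Wang and Yuan [10] use it in this way for nonnegative decompositions. Our problem requires control of many overlapping relations, one for each merge that fails.

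Write $d_q$ for the nullity of the $q$-th factor. The contributions are as follows.

- Every unique CPD of order $Q\ge3$ survives a merging of consecutive modes down to order at most $d_1+d_Q+3$ (Theorem 1). In terms of the first and last TT-ranks, this order is $2R+3-R_1-R_{Q-1}$.
- The bound is attained for all $d_1,d_Q$ and all $R\ge\max(d_1,d_Q)+2$ (Theorem 3). For $d_1=0$ it is attained even when arbitrary sets of modes may be merged (Theorem 4).
- For every $\kappa\ge2$ and $Q\ge4$, there is a unique CPD of order $Q$ and rank at most $Q(\kappa+1)/2$, with all Kruskal ranks at least $\kappa$, that survives no merging of consecutive modes (Theorem 5).

Thus the order three of [1] is the first case of an exact law: in the worst case, each unit of rank lost in an end factor costs one more mode. The upper bound rests on a relative form of the splitting inequality and on an analysis of its equality case (Lemma 5).

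Sections 2 and 3 give the background and relate TT-cores to merged modes. Section 4 states the upper bound, and Section 5 constructs the examples. Section 6 draws the consequences for factor retrieval, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Notations and algebraic background

The field is $\mathbb R$ or $\mathbb C$. The symbol $\otimes$ denotes the outer product, and $e_1,e_2,\dots$ are standard basis vectors. A rank-one tensor is a nonzero outer product of vectors. The Kruskal rank of a matrix is the largest $k$ such that any $k$ of its columns are independent. We write $\mathbf 1[\cdot]$ for an indicator.

### 2.1. CPD and identifiability

Consider a decomposition into rank-one terms

$$
\mathcal X=\sum_{r=1}^R x_r,\qquad x_r=p_{r,1}\otimes\cdots\otimes p_{r,Q}.\tag{1}
$$

Its factors are the matrices $P_q=[p_{1,q}\ \cdots\ p_{R,q}]$, and their nullities are $d_q=R-\operatorname{rank}P_q$. For $S\subseteq\{1,\dots,R\}$, put

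$$
t_q(S)=\dim\operatorname{span}\{p_{r,q}:r\in S\}.
$$

Mode $q$ is *constant* on $S$ if $t_q(S)=1$. A shortest decomposition of $\mathcal X$ is a CPD, and its length is the rank of $\mathcal X$.

**Definition 1.** A list of $n$ rank-one tensors is *identifiable* if every list of at most $n$ rank-one tensors with the same sum is a permutation of it.

Thus (1) is identifiable exactly when $\mathcal X$ has rank $R$ and a unique CPD. Sublists of an identifiable list are identifiable. The following facts are standard.

**Lemma 1.**

(a) Any two terms of an identifiable list have non-collinear vectors in at least three modes.

(b) The mode-$q$ vectors of a shortest decomposition span the column space of the mode-$q$ unfolding.

(c) If mode $j$ is constant on a list of order at least three, then merging $j$ with another mode does not change the set of shortest decompositions of its sum.

*Proof.* (a) Two terms that are collinear in all modes but at most one have a sum of rank at most one. If they are non-collinear in exactly two modes, then

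$$
a\otimes b+a'\otimes b'=(a+a')\otimes b+a'\otimes(b'-b)
$$

gives a different pair with the same sum.

(b) The unfolding is $P_qK^T$, where $K$ is the Khatri–Rao product of the other factors. If a column of $K$ depended on the others, its term could be absorbed into the remaining terms. Hence $K$ has full column rank.

(c) Let $u$ span the mode-$j$ vectors. By (b), every vector in the merged mode of a shortest decomposition has the form $v\otimes u$. The terms therefore have rank one in the original format as well. ∎

### 2.2. Two results from the literature

**Lemma 2** (Lovitz–Petrov [9, Theorem 2]). Let $R\ge2$ and $Q\ge3$. The list (1) is identifiable if

$$
\sum_{q=1}^Q\bigl(t_q(S)-1\bigr)\ge2|S|-1\qquad\text{whenever }|S|\ge2.\tag{2}
$$

**Lemma 3** (matroid union; see [11, Chapter 42]). Consider matroids with rank functions $\rho_1,\dots,\rho_p$ on a finite set $Z$. The largest total size of pairwise disjoint sets $J_1,\dots,J_p$, with $J_q$ independent in the $q$-th matroid, is

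$$
\min_{T\subseteq Z}\Bigl(|Z\setminus T|+\sum_{q=1}^p\rho_q(T)\Bigr).
$$

## 3. Tensor Train cores and regroupings

**Definition 2.** A *regrouping* is a partition $\pi$ of $\{1,\dots,Q\}$. Merging the modes in each block gives a tensor $\mathcal X^\pi$ of order $|\pi|$, in which each $x_r$ still has rank one. The regrouping is *consecutive* if its blocks are intervals, and *nontrivial* if $|\pi|<Q$. It is *lossless* if $(x_1,\dots,x_R)$ is identifiable in the merged format, and *lossy* otherwise.

Every refinement of a lossless regrouping is lossless.

Let $\mathcal G_1,\dots,\mathcal G_Q$ be the cores returned by the exact TT-SVD [2]. The TT-rank $R_q$ is the rank of the unfolding that separates modes $1,\dots,q$ from the others. If (1) is a CPD, Lemma 1(b) gives

$$
d_1=R-R_1,\qquad d_Q=R-R_{Q-1}.
$$

For $2\le i\le j\le Q-1$, let $\mathcal G_{i:j}$ be the contraction of $\mathcal G_i,\dots,\mathcal G_j$. Let $\pi_{i:j}$ be the regrouping with blocks

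$$
\{1,\dots,i-1\},\ \{i\},\dots,\{j\},\ \{j+1,\dots,Q\}.
$$

**Lemma 4.** The tensor $\mathcal G_{i:j}$ has rank $R$ and a unique CPD if and only if $\pi_{i:j}$ is lossless.

*Proof.* Contract the cores before $i$ into a matrix $U$, and those after $j$ into a matrix $V$. Both have full column rank because the TT-ranks are the ranks of the unfoldings. Multiplying the first and last modes of $\mathcal G_{i:j}$ by $U$ and $V$ gives $\mathcal X^{\pi_{i:j}}$. By Lemma 1(b), this multiplication is a bijection between their shortest decompositions. ∎

## 4. Upper bound: reduction of a unique CPD to order $d_1+d_Q+3$

**Theorem 1.** Let (1) be identifiable, with $Q\ge3$. There is a lossless consecutive regrouping $\pi$, having $\{1\}$ and $\{Q\}$ as blocks, such that

$$
|\pi|\le d_1+d_Q+3=2R+3-R_1-R_{Q-1}.
$$

*Proof.* See Appendix 8.3. ∎

The ranks of the inner factors play no role. The CPD need not satisfy (2) or any other criterion for uniqueness.

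**Corollary 1.** Let (1) be identifiable, with $Q\ge3$.

(a) If $\delta$ is the sum of the two smallest nullities, some lossless regrouping has at most $\delta+3$ blocks.

(b) If $R\ge2$, some lossless consecutive regrouping has at most $2R-1$ blocks.

*Proof.* For (a), move the two modes of smallest nullity to the ends. For (b), at least three modes are non-constant by Lemma 1(a). Using Lemma 1(c), merge the leading constant modes into the first non-constant mode, and the trailing ones into the last. Both end nullities are then at most $R-2$, and Theorem 1 applies. ∎

### 4.1. A relative splitting inequality

The main tool says that a decomposition of an identifiable tensor needs one additional term for each new direction that it uses.

**Lemma 5.** Let $(x_r)_{r\in B}$ be a nonempty identifiable list of order $p$, and let $E_q$ be the span of its mode-$q$ vectors. Let $Z$ be a list of rank-one tensors $z=z_1\otimes\cdots\otimes z_p$ with the same sum. Suppose that no nonempty sublist of $Z$ sums to zero, and put

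$$
\Delta=\sum_{q=1}^p\dim\Bigl(\bigl(E_q+\operatorname{span}\{z_q:z\in Z\}\bigr)/E_q\Bigr).
$$

Then $|Z|\ge|B|+\Delta$. If equality holds, each $x_r$ with $r\in B$ is the sum of a sublist of $Z$.

*Proof.* See Appendix 8.1. ∎

For $|B|=1$, the inequality is the bound of [9] for irreducible relations. Our proof combines the classical substitution method with matroid union and Edmonds' exchange paths [11]. Matroid union has also been used to study rank additivity [12], in [13] together with substitution.

Call a list *critical* if it is not identifiable but all its proper sublists are.

**Lemma 6.** Let $(x_r)_{r\in S}$ be a critical list of order $p$, and let $\emptyset\ne B\subsetneq S$. Then

$$
\sum_{q=1}^p\bigl(t_q(S)-t_q(B)\bigr)\le2|S\setminus B|-\mathbf 1[\,|B|\ge2\,].\tag{3}
$$

*Proof.* See Appendix 8.2. ∎

The last term of (3) comes from the equality case of Lemma 5. It compensates for the mode lost in a merge, and it is what makes Theorem 1 exact.

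### 4.2. Tensors without a unique CPD

The same argument preserves the rank of an arbitrary tensor. We do not claim that the resulting bound is optimal.

**Theorem 2.** Every tensor of order $Q\ge3$ and rank $R\ge1$ has a consecutive regrouping of rank $R$ with at most $\max(3,\,2R+2-R_1-R_{Q-1})$ blocks.

*Proof.* See Appendix 8.4. ∎

## 5. Lower bounds: unique CPDs whose order cannot be reduced

### 5.1. Consecutive regroupings

**Theorem 3.** Let $a,b\ge0$ and $R\ge\max(a,b)+2$ be integers. There is an identifiable decomposition with $R$ terms, of order $Q=a+b+3$, with $d_1=a$ and $d_Q=b$, for which every nontrivial consecutive regrouping is lossy. Its factors have entries in $\{0,1\}$.

*Proof.* Let $\Theta_1,\dots,\Theta_{R-1}$ be three-element sets of modes, and define

$$
p_{r,q}=e_{\,1+|\{j<r\,:\,q\in\Theta_j\}|}.
$$

Thus $x_{j+1}$ is obtained from $x_j$ by putting a new basis vector in each mode of $\Theta_j$. The nullity $d_q$ is the number of triples that avoid $q$.

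Let $S=\{r_1<\dots<r_s\}$ with $s\ge2$. Then $t_q(S)-1$ counts the indices $i$ with $p_{r_i,q}\ne p_{r_{i+1},q}$. Each $i<s$ is counted in at least the three modes of $\Theta_{r_i}$. The left side of (2) is therefore at least $3(s-1)\ge2s-1$, so the list is identifiable.

By reversing the modes, we may assume $a\le b$. Put $c=b-a$ and take the triples

$$
\begin{array}{ll}
\{1,\ j+1,\ j+2\}, & j=1,\dots,c+1,\\
\{c+2j+1,\ c+2j+2,\ c+2j+3\}, & j=1,\dots,a,\\
\{1,\ 2,\ Q\}, & \text{repeated }R-b-2\text{ times}.
\end{array}
$$

There are $R-1$ of them. Exactly the $a$ triples of the second line avoid mode $1$. Exactly one of the $b+1$ triples of the first two lines contains mode $Q$. Hence $d_1=a$ and $d_Q=b$.

Every pair $\{q,q+1\}$ lies in some $\Theta_j$. If a regrouping merges this pair, then $x_j$ and $x_{j+1}$ differ in at most two blocks. The regrouping is lossy by Lemma 1(a). ∎

**Remark 1.** The condition on $R$ says only that both end factors have rank at least two. The choice $a=b=R-2$ gives $Q=2R-1$, so Corollary 1(b) is also optimal.

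### 5.2. Arbitrary regroupings

The next example is the familiar W tensor with an additional mode that labels its terms.

**Theorem 4.** Let $b\ge0$ and $R\ge b+2$ be integers. There is an identifiable decomposition with $R$ terms, of order $Q=b+3$, with $d_1=0$ and $d_2=\dots=d_Q=b$, for which every nontrivial regrouping is lossy. In particular, Corollary 1(a) is optimal for every $\delta$.

*Proof.* For $r\le b+2$, set $p_{r,1}=e_r$ and $p_{r,r+1}=e_2$, and set $p_{r,q}=e_1$ in all other modes. For $r>b+2$, set $x_r=e_r\otimes\cdots\otimes e_r$. The nullities are as stated.

Let $S$ contain $s'$ terms of the first kind and $s''$ of the second, with $|S|\ge2$. If $s'\ge2$, the left side of (2) equals $(s'-1)+s'+Qs''$. If $s'\le1$, it equals $Q(|S|-1)$. Both are at least $2|S|-1$, so the list is identifiable.

Two terms $x_r,x_{r'}$ of the first kind differ exactly in the modes $\{1,r+1,r'+1\}$. Every pair of modes lies in such a triple, and Lemma 1(a) completes the proof. ∎

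### 5.3. Factors with large Kruskal ranks

The preceding factors have repeated columns. The obstruction persists without them.

**Theorem 5.** Let $\kappa\ge2$ and $Q\ge4$, and let $\Gamma$ be a simple graph with $m$ edges on $\{1,\dots,Q\}$. There is an identifiable decomposition of order $Q$ with

$$
R=\Bigl\lceil\frac{Q(\kappa-1)+1}{2}\Bigr\rceil+m
$$

terms and all Kruskal ranks at least $\kappa$, for which every regrouping that merges the two ends of an edge of $\Gamma$ is lossy.

*Proof.* See Appendix 8.5. ∎

When $\Gamma$ is complete, every nontrivial regrouping is lossy. When $\Gamma$ is the path $1,2,\dots,Q$, every nontrivial consecutive regrouping is lossy, and $R\le Q(\kappa+1)/2$.

**Remark 2.** Suppose that all Kruskal ranks are at least $\kappa\ge2$ and that $R\le(Q(\kappa-1)+1)/2$. Then the argument of [3] gives a lossless consecutive regrouping of order three. Indeed, a block of $h$ modes has Kruskal rank at least $\min(R,h(\kappa-1)+1)$, so three intervals whose sizes differ by at most one satisfy Kruskal's condition. Theorem 5 shows that about $Q$ further terms can prevent every consecutive merge. The ratio of these two ranks tends to one as $\kappa$ grows.

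## 6. Consequences for factor retrieval

### 6.1. Limits of retrieval from a single core

**Corollary 2.** Let $\mathcal X$ be a tensor from Theorem 3, or from Theorem 5 with $\Gamma$ the path $1,2,\dots,Q$. Unless $(i,j)=(2,Q-1)$, the contraction $\mathcal G_{i:j}$ has rank less than $R$ or a non-unique CPD. For the tensors of Theorem 4, this holds under every ordering of the modes.

*Proof.* Apply Lemma 4. ∎

In these examples with $Q\ge4$, no third-order core can supply the unique rank-$R$ CPD from which Algorithms 2 and 3 of [1] start. A small instance is the $3\times2\times2\times2$ tensor

$$
e_1\otimes e_2\otimes e_1\otimes e_1+e_2\otimes e_1\otimes e_2\otimes e_1+e_3\otimes e_1\otimes e_1\otimes e_2.
$$

This limitation does not apply to methods that use all modes jointly. The examples satisfy (2), so over $\mathbb R$ they are covered by the algorithm of Sivan [14].

### 6.2. Retrieval from CPDs of order $d_1+d_Q+3$

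Theorem 1 gives a reduction that is valid for every unique CPD.

> **Algorithm 1.** Factor retrieval by consecutive regrouping
>
> **Input:** a tensor $\mathcal X$ of order $Q\ge3$ with a unique CPD, and its rank $R$.
>
> 1. Compute the exact TT-SVD and set $h=\min(Q-3,\ 2R-R_1-R_{Q-1})$.
> 2. For each division of modes $2,\dots,Q-1$ into $h+1$ intervals:
>    - merge each interval, and compress every mode to the column space of its unfolding;
>    - compute any shortest decomposition, and undo the compression;
>    - if every term has rank one as a $Q$-order tensor, return these terms.

Any returned list is a decomposition of $\mathcal X$ with at most $R$ terms, so it is the CPD. Some division refines the regrouping of Theorem 1, so a list is returned. The algorithm solves at most $\binom{Q-3}{h}$ CPD problems, each of order $h+3$ and with all dimensions at most $R$. We make no claim about the cost of these subproblems.

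## 7. Conclusion

A unique CPD can always be reduced to order $d_1+d_Q+3$ by merging consecutive modes. When both end factors have rank at least two, no smaller order can be guaranteed. This gives the exact worst-case extent to which the reduction underlying JIRAFE carries over to rank-deficient factors. Generic tensors can behave much better [7], and noise has not been considered.

If permutations are allowed, the bound is optimal as a function of the sum of the two smallest nullities. One finer question remains open. When every nullity is at most $d$ and permutations are allowed, our results place the optimal order between $d+3$ and $2d+3$.

## 8. Appendix

### 8.1. Proof of Lemma 5

Repeated terms of $Z$ are treated as distinct elements. Let $A$ be the common sum, and put $V_q=E_q+\operatorname{span}\{z_q:z\in Z\}$. The images of the vectors $z_q$ in $V_q/E_q$ define a matroid on $Z$, with rank function $\rho_q$.

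**Step 1: these matroids have pairwise disjoint bases.** Choose $J_1,\dots,J_p$ and $T$ attaining the maximum and the minimum in Lemma 3. Equality then holds in

$$
\sum_q|J_q\setminus T|+\sum_q|J_q\cap T|\le|Z\setminus T|+\sum_q\rho_q(T).
$$

Hence the sets $J_q$ cover $Z\setminus T$, and $J_q\cap T$ is a basis of $T$ in the $q$-th matroid.

Put $E'_q=E_q+\operatorname{span}\{z_q:z\in T\}$. The vectors $z_q$ with $z\in J_q\setminus T$ are independent modulo $E'_q$. Some linear map $L_q$ therefore annihilates them and fixes $E'_q$ pointwise. The map $L_1\otimes\cdots\otimes L_p$ fixes $A$ and every term of $T$, and annihilates every term of $Z\setminus T$. Thus $T$ sums to $A$, and $Z\setminus T$ sums to zero. By hypothesis $T=Z$, so each $J_q$ is a basis.

**Step 2: the inequality.** Call any tuple $(J_1,\dots,J_p)$ of pairwise disjoint bases a *frame*. The $|Z|-\Delta$ terms outside it are *free*. Let $\Pi_q$ be the projection of $V_q$ onto $E_q$ that annihilates $w_q$ for all $w\in J_q$, and put $\Pi=\Pi_1\otimes\cdots\otimes\Pi_p$. Then

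$$
A=\sum_{z\text{ free}}\Pi z.\tag{4}
$$

Each summand has rank at most one, and $A$ has rank $|B|$. Hence $|Z|-\Delta\ge|B|$.

Assume from now on that equality holds. By (4) and identifiability, we have the following property.

($*$) For every frame, $z\mapsto\Pi z$ is a bijection from the free terms onto $\{x_r:r\in B\}$.

**Step 3: exchanges.** For $w\in J_q$, let $\varphi_w$ be the linear form on $V_q$ that equals $1$ at $w_q$ and vanishes on $E_q$ and on $v_q$ for all $v\in J_q\setminus\{w\}$. Draw an arc $z\to w$ when $z\ne w$ and $\varphi_w(z_q)\ne0$. No arc ends at a free term.

Suppose that $z$ is free and $z\to w$, where $w\in J_q$. Replacing $w$ by $z$ in $J_q$ gives another frame, in which $w$ is free. The other modes are unchanged, and in mode $q$ we have

$$
\varphi'_z=\frac{\varphi_w}{\varphi_w(z_q)},\qquad
\varphi'_v=\varphi_v-\varphi_v(z_q)\,\varphi'_z,\qquad
\Pi'_q=\Pi_q-(\Pi_qz_q)\,\varphi'_z,\tag{5}
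$$

for $v\in J_q\setminus\{w\}$.

We claim that if $z$ and $y$ are distinct free terms, then $y$ has no arc to any term reachable from $z$. Suppose otherwise. Among all frames, choose a counterexample

$$
z\to w^1\to\cdots\to w^\ell\leftarrow y
$$

with $\ell\ge1$ minimal. Let $w^1\in J_q$, and replace $w^1$ by $z$.

If $\ell=1$, the term $y$ is free in both frames. By ($*$), both $\Pi y$ and $\Pi'y$ belong to $\{x_r:r\in B\}$. They have the same vectors outside mode $q$, so they are equal by Lemma 1(a). By (5), however, $\Pi y-\Pi'y$ is the outer product of $\varphi'_z(y_q)\Pi_qz_q$ in mode $q$ with the vectors $\Pi_jy_j$ for $j\ne q$. All these vectors are nonzero, because $y\to w^1$, $\Pi z\ne0$ and $\Pi y\ne0$. This is a contradiction.

If $\ell\ge2$, minimality implies that the $w^j$ are distinct and that $z$ has no arc to $w^2,\dots,w^\ell$. By (5), the forms $\varphi_{w^2},\dots,\varphi_{w^\ell}$ are unchanged. The new frame therefore has the arcs

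$$
w^1\to\cdots\to w^\ell\leftarrow y,
$$

with $w^1$ and $y$ free and distinct. This contradicts minimality and proves the claim.

**Step 4: splitting off a term.** Fix a frame and a free term $z$. Let $T$ consist of $z$ and all terms reachable from it. Define $L_q$ to fix $E_q$ and the vectors $w_q$ with $w\in J_q\cap T$, and to annihilate those with $w\in J_q\setminus T$. Put $L=L_1\otimes\cdots\otimes L_p$.

No arc leaves $T$, so $L$ fixes every term of $T$. It annihilates every non-free term outside $T$. By Step 3, a free term $y\ne z$ has no arc into $T$, so $Ly=\Pi y$. Consequently

$$
A=LA=\sum_{w\in T}w+\sum_{y\text{ free},\ y\ne z}\Pi y.
$$

Comparison with (4) shows that $T$ sums to $\Pi z$. By ($*$), every $x_r$ with $r\in B$ arises in this way. ∎

### 8.2. Proof of Lemma 6

Among the lists of rank-one tensors that have the same sum as $(x_r)_{r\in S}$ and are not permutations of it, choose a shortest one, $Y$. Then $|Y|\le|S|$. We claim that the relation

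$$
\sum_{r\in S}x_r-\sum_{y\in Y}y=0\tag{6}
$$

has no nonempty proper vanishing subsum.

Otherwise it splits into two nonempty relations, indexed by $(S',Y')$ and $(S'',Y'')$. If $S'$ is empty, then $Y''$ contradicts the choice of $Y$. The case where $S''$ is empty is symmetric. So $S'$ and $S''$ are proper sublists and are identifiable. This gives $|Y'|\ge|S'|$ and $|Y''|\ge|S''|$, and both are equalities because $|Y|\le|S|$. Identifiability then makes $Y$ a permutation of the original list, a contradiction.

Let $Z$ consist of $Y$ and the terms $-x_r$ for $r\in S\setminus B$. It sums to $\sum_{r\in B}x_r$, and by the claim no nonempty sublist of it sums to zero. Lemma 5 gives

$$
\sum_q\bigl(t_q(S)-t_q(B)\bigr)\le\Delta\le|Z|-|B|\le2|S\setminus B|.
$$

If equality holds throughout, a sublist of $Z$ sums to a single $x_r$ with $r\in B$. This gives a nonempty vanishing subsum of (6), which is proper when $|B|\ge2$. The inequality is therefore strict in that case. ∎

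### 8.3. Proof of Theorem 1

Among the lossless consecutive regroupings having $\{1\}$ and $\{Q\}$ as blocks, choose one with the fewest blocks. Replace $\mathcal X$ by the regrouped tensor and call its order $Q$. The two end factors are unchanged. Merging any one pair

$$
e=\{q,q+1\},\qquad2\le q\le Q-2,
$$

is now lossy. Call these pairs *edges*. We must prove $Q-3\le d_1+d_Q$, and we may assume $Q\ge4$.

For a nonempty set $C$ of terms, define

$$
D(C)=\{q:2\le q\le Q-1,\ t_q(C)\ge2\},\qquad
\nu(C)=2|C|-t_1(C)-t_Q(C).
$$

**Step 1: one edge.** For each edge $e$, choose a set $S_e$ of terms that is critical in the format where $e$ is merged. This set is identifiable in the unmerged format, so Lemma 1(c) gives $e\subseteq D(S_e)$.

Let $\emptyset\ne B\subsetneq S_e$ and $N\subseteq D(S_e)\setminus D(B)$. We claim that

$$
\nu(S_e)-\nu(B)\ge|N|-\mathbf 1[e\subseteq N]+\mathbf 1[\,|B|\ge2\,].\tag{7}
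$$

Apply (3) in the merged format. The two end modes contribute $2|S_e\setminus B|-\bigl(\nu(S_e)-\nu(B)\bigr)$ to its left side. Every other mode contributes a nonnegative amount, and each mode of $N\setminus e$ contributes at least one.

If some $j\in e$ belongs to $N$, the merged mode also contributes at least one. Indeed, the merged vectors of $B$ lie in the subspace of products with one fixed mode-$j$ vector, and some merged vector of $S_e$ lies outside it. The inner modes thus contribute at least $|N|-\mathbf 1[e\subseteq N]$, which proves (7).

**Step 2: combining the edges.** We maintain a partition of the terms into classes, a distinguished class $U$, and a nonempty set $I\subseteq\{2,\dots,Q-1\}$. They satisfy three conditions.

(i) $D(C)\subseteq I$ for every class $C$.

(ii) For every edge $e\not\subseteq I$, the set $S_e$ meets each class other than $U$ in at most one term.

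(iii) $|I|-1\le\sum_C\nu(C)$, where the sum runs over the classes.

Initially all classes are singletons, $U$ is any one of them, and $I=\{2\}$. While $I\ne\{2,\dots,Q-1\}$, choose an edge as follows.

- *Case 1.* If some edge $e\not\subseteq I$ has $|S_e\cap U|\ge2$, choose it.
- *Case 2.* Otherwise, choose an edge $e$ with exactly one end in $I$, and let $U$ now be any class meeting $S_e$. Condition (ii) still holds, because in this case its conclusion holds for all classes.

Put $B=S_e\cap U$ and $N=D(S_e)\setminus I$. The set $N$ contains $e\setminus I$, so it is nonempty. It is disjoint from $D(B)$ by (i), and hence $B\ne S_e$. In Case 1 we have $|B|\ge2$, and in Case 2 we have $e\not\subseteq N$. In both cases (7) gives

$$
|N|\le\nu(S_e)-\nu(B).\tag{8}
$$

Unite all classes that meet $S_e$ into a new distinguished class $U'$, and replace $I$ by $I'=I\cup N$.

An inner mode outside $I'$ is constant on each of the united classes. It is also constant on $S_e$, which meets all of them, so it is constant on $U'$. This proves (i). Condition (ii) persists because the other classes are unchanged and $I\subseteq I'$.

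For (iii), let $q\in\{1,Q\}$, and let $K_q(C)$ be the space of vectors in $\ker P_q$ supported in $C$. Its dimension is $|C|-t_q(C)$. We have

$$
K_q(U')\supseteq K_q(S_e)+\bigoplus_{C\subseteq U'}K_q(C),
$$

where the direct sum runs over the old classes. Consider a vector lying in both spaces on the right. By (ii), its component in a class $C\ne U$ is a kernel vector with at most one nonzero entry. This component vanishes, since $P_q$ has no zero column. The vector therefore lies in $K_q(B)$. Taking dimensions and adding over $q\in\{1,Q\}$ gives

$$
\nu(U')\ge\sum_{C\subseteq U'}\nu(C)+\nu(S_e)-\nu(B).
$$

Together with (8), this proves (iii) for the new partition.

**Step 3: conclusion.** The set $I$ grows at each step, so the process ends with $|I|=Q-2$. The spaces $K_q(C)$ of distinct classes form a direct sum inside $\ker P_q$. Hence (iii) gives

$$
Q-3\le\sum_C\nu(C)\le d_1+d_Q.\qquad∎
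$$

### 8.4. Proof of Theorem 2

Fix any CPD. We repeat Appendix 8.3, now calling a regrouping lossless when it preserves the rank. Each $S_e$ is chosen so that, in the merged format, it is not a shortest decomposition of its sum, while all its proper sublists are. Lemma 1(c) again gives $e\subseteq D(S_e)$.

Let $Y$ be a shortest decomposition of this sum in the merged format, so that $|Y|\le|S_e|-1$. Relation (6) has no nonempty proper vanishing subsum. Indeed, a splitting would either shorten $Y$ or force $|Y|\ge|S_e|$.

Steps 1 and 2 of Appendix 8.1 prove $|Z|\ge|B|+\Delta$ using only that $A$ has rank $|B|$. The computation of Appendix 8.2 therefore bounds the left side of (3) by $2|S_e\setminus B|-1$, even when $|B|=1$. Thus (7) holds with its last indicator replaced by $1$.

If $Q\ge4$, the first step of the process falls under Case 2, so it gains one unit in (8). From then on $|I|\le\sum_C\nu(C)$, and at the end $Q-2\le d_1+d_Q$. ∎

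### 8.5. Proof of Theorem 5

**Construction.** Put $s=\lceil(Q(\kappa-1)+1)/2\rceil$, and choose $\kappa_q\in\{\kappa,\kappa+1\}$ with $\sum_q(\kappa_q-1)=2s-1$. In a space of dimension $\kappa_q+m$, let

$$
v_q(\theta)=(1,\theta,\dots,\theta^{\kappa_q-1},0,\dots,0)^T.
$$

Label the last $m$ basis vectors $f_{q,e}$ by the edges $e$ of $\Gamma$, and put $\mathcal V(\theta)=v_1(\theta)\otimes\cdots\otimes v_Q(\theta)$.

Choose $s+m$ distinct real numbers: $\theta_1,\dots,\theta_s$ and one $\theta_e$ for each edge. Let $\mathcal W_e$ be obtained from $\mathcal V(\theta_e)$ by replacing $v_q(\theta_e)$ with $f_{q,e}$ in the two modes $q\in e$. The decomposition is

$$
\mathcal X=\sum_{r=1}^s\mathcal V(\theta_r)+\sum_e\mathcal W_e.
$$

Any $\kappa$ columns of any factor are independent, by the Vandermonde determinant and the independence of the additional basis vectors.

**Identifiability.** Let $S$ contain $\alpha$ terms of the first sum and $\beta$ of the second, with $\alpha+\beta\ge2$. Let $\beta_q$ be the number of these $\beta$ edges that contain $q$. Then

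$$
t_q(S)=\beta_q+\min(\kappa_q,\ \alpha+\beta-\beta_q),\qquad\sum_q\beta_q=2\beta.
$$

Condition (2) becomes

$$
\sum_q\bigl(\min(\kappa_q,\ \alpha+\beta-\beta_q)-1\bigr)\ge2\alpha-1.
$$

There are four cases.

- If $\alpha>\kappa$, the sum equals $2s-1\ge2\alpha-1$.
- If $2\le\alpha\le\kappa$, the sum is at least $Q(\alpha-1)\ge2\alpha-1$.
- If $\alpha=1$, all summands are nonnegative, and a mode outside one of the $\beta$ edges contributes at least one.
- If $\alpha=0$, a summand is negative only when $q$ lies on all $\beta\ge2$ edges. There is at most one such mode, and it contributes $-1$.

Lemma 2 gives identifiability.

**Merging an edge.** Each entry of $\mathcal V(\theta)$ is zero or a monomial $\theta^j$ with $0\le j\le2s-1$. Consider the map from $\mathbb R^{2s}$ to itself given by

$$
(\lambda,\tau)\longmapsto\Bigl(\sum_{r=1}^s\lambda_r\tau_r^{\,j}\Bigr)_{j=0}^{2s-1}.
$$

At $\lambda_r=1$ and $\tau_r=\theta_r$, its Jacobian is a nonsingular confluent Vandermonde matrix. By the inverse function theorem, for every sufficiently small real $\varepsilon$ there are $\tau_r$ and nonzero $\lambda_r$ such that

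$$
\sum_r\mathcal V(\theta_r)+\varepsilon\,\mathcal V(\theta_e)=\sum_r\lambda_r\mathcal V(\tau_r).
$$

It follows that

$$
\sum_r\mathcal V(\theta_r)+\mathcal W_e=\sum_r\lambda_r\mathcal V(\tau_r)+\bigl(\mathcal W_e-\varepsilon\,\mathcal V(\theta_e)\bigr).
$$

The last term has rank one in every regrouping that merges the ends of $e$, and it takes infinitely many values as $\varepsilon$ varies. This sublist of $s+1$ terms is therefore not identifiable in the merged format, and the regrouping is lossy. ∎
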